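# SYMMETRIC DUALITY IN MULTI-OBJECTIVE PROGRAMMING WITH A VARIABLE MULTIPLIER IN EACH PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a continuously differentiable concave-convex vector kernel, we construct a symmetric pair of multi-objective problems in which each problem has its own variable multiplier and weak duality holds between all feasible solutions. The pair uses one copy of the decision variables per objective. A weakly efficient primal solution with a positive multiplier, satisfying a strict concavity condition, yields a properly efficient dual solution with the same value. We also disprove the duality theorem of Chandra and Durga Prasad, and show that with two or more objectives no symmetric pair of the usual single-copy form has both weak and strong duality.

## 1. Introduction

Two programs form a symmetric pair, in the sense of Dorn [6], when each is the dual of the other. The standard nonlinear example, due to Dantzig, Eisenberg and Cottle [3], is built from a concave-convex kernel. Weir and Mond [15] carried it over to vector kernels by weighting the objectives with a multiplier $\lambda$. Their weak duality theorem compares solutions with the same $\lambda$, and their strong duality theorem holds $\lambda$ fixed in the dual. The later extensions known to us, to invex, cone-constrained and higher order problems [1, 4, 10, 11], keep a common multiplier and use second order hypotheses for strong duality. (We know the related note [12] only from citations.)

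Chandra and Durga Prasad [2] gave each problem its own variable multiplier. They observed that their pair has no weak duality theorem, but stated a strong duality theorem for it [2, Theorem 3]. They left open whether the fixed multiplier can be removed without losing weak duality.

The aim of this paper is to settle that question. Theorem 3 of [2] turns out to be false (Example 1). Moreover, no pair in a class containing the usual Wolfe and Mond–Weir forms has both weak and strong duality (Theorem 6). We therefore allow several copies of the decision variables. The resulting pair is symmetric, has independent variable multipliers, and reduces to that of [3] for one objective. For continuously differentiable concave-convex kernels we prove the following.

- Weak duality holds without further assumptions (Theorem 3).
- The conclusion sought in [2] holds for the new pair, with proper efficiency and equal objective values (Theorem 4). We retain the positive multiplier of [2]. Weak efficiency replaces efficiency, strict concavity at a point replaces the Hessian condition, and strict convexity is not needed.
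- If the kernel grows superlinearly, the two problems have exactly the same weakly efficient values, with no condition on the multipliers (Theorem 5).

Several ingredients are borrowed. Two weight vectors, one for each problem, occur in the linear matrix programs of Gale, Kuhn and Tucker [8]. Copies of a strategy indexed by a player's type are standard in games with incomplete information [14]. Letting a player choose the distribution of types against a linear charge is the idea of De Meyer's dual game [5]. Minimax theorems were used to obtain scalar duality by Mangasarian and Ponstein [13].

## 2. Preliminaries and statement of problems

For vectors, $z\leqq w$ and $z<w$ are meant componentwise. Let $e_1,\dots,e_p$ be the unit vectors of $R^p$, let $e$ be their sum, and let $\Lambda_q$ be the set of probability vectors in $R^q$. For $x\geqq0$, $|x|$ denotes the sum of the coordinates of $x$.

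Throughout, $K:R^m\times R^n\to R^p$ is continuously differentiable, and on $R^m_+\times R^n_+$ each $K_k(x,y)$ is concave in $x$ and convex in $y$. The kernel $K^\dagger(y,x)=-K(x,y)$ has the same properties.

DEFINITION 1. A feasible solution of a vector maximisation problem, with value $\bar w$, is *weakly efficient* if no feasible value satisfies $w>\bar w$. It is *efficient* if no feasible value $w\ne\bar w$ satisfies $w\geqq\bar w$. It is *properly efficient* (Geoffrion [9]) if, for some $M>0$, whenever a feasible value has $w_k>\bar w_k$ there is an $l$ with $w_k-\bar w_k\le M(\bar w_l-w_l)$. The definitions for minimisation are obtained by changing signs.

DEFINITION 2. The *contact set* at $\bar x\geqq 0$ of a differentiable concave or convex function $F$ is
$$\{x\geqq0:\ F(x)=F(\bar x)+(x-\bar x)^T\nabla F(\bar x)\}.$$
The function is *strictly* concave or convex *at* $\bar x$ if this set is $\{\bar x\}$.

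LEMMA 1. (Fan [7]): *Let $A$ be a nonempty compact Hausdorff space, $B$ a nonempty set, and $\Phi:A\times B\to R$ continuous in its first argument. Suppose that for all $a,a'\in A$, $b,b'\in B$ and $t\in[0,1]$ there are $a_t\in A$ and $b_t\in B$ with*
$$\Phi(a_t,\cdot)\ge(1-t)\Phi(a,\cdot)+t\Phi(a',\cdot),\qquad \Phi(\cdot,b_t)\le(1-t)\Phi(\cdot,b)+t\Phi(\cdot,b').$$
*Then $\max_a\inf_b\Phi=\inf_b\max_a\Phi$.*

LEMMA 2. *Let $F$ be differentiable and $h\leqq0$. If $x$ maximises $F(x)-h^Tx$ over $R^m_+$, then $\nabla F(x)\leqq0$ and the maximum equals $F(x)-x^T\nabla F(x)$.*

PROOF. The first order conditions are $\nabla F(x)\leqq h$ and $x^T(\nabla F(x)-h)=0$. ∎

The problems of [2] are as follows.

**(P):** V-min $K(x,y)-(x^T\nabla_1[\mu^TK(x,y)])e$, subject to $\nabla_1[\mu^TK(x,y)]\leqq0$, $x,y\geqq0$, $\mu\in\Lambda_p$.

**(D):** V-max $K(u,v)-(v^T\nabla_2[\alpha^TK(u,v)])e$, subject to $\nabla_2[\alpha^TK(u,v)]\geqq0$, $u,v\geqq0$, $\alpha\in\Lambda_p$.

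We have corrected evident misprints in (D), which appears in [2] with "V-min" and with $x,\mu$ in its objective.

To state the new pair, fix an array of vectors $\lambda^{ij}\in\Lambda_p$, $1\le i\le r$, $1\le j\le s$. The case of main interest is the *balanced array*
$$r=s=p,\qquad \lambda^{ij}=\tfrac12(e_i+e_j),$$
but the proofs are the same for every array. Put $L_{ij}=(\lambda^{ij})^TK$. The symbols $\mathbf x,\mathbf u$ denote $r$-tuples of points $x^i,u^i\in R^m_+$, and $\mathbf y,\mathbf v$ denote $s$-tuples of points $y^j,v^j\in R^n_+$. Let
$$A=(R^m_+)^r\times\Lambda_r,\qquad B=(R^n_+)^s\times\Lambda_s.$$
For $a=(\mathbf u,\alpha)\in A$ and $b=(\mathbf y,\mu)\in B$ define
$$F_i(x;b)=\sum_j\mu_jL_{ij}(x,y^j),\qquad G_j(y;a)=\sum_i\alpha_iL_{ij}(u^i,y).$$
These are concave in $x$ and convex in $y$ respectively, and $\nabla$ refers to these variables.

**(SP):** V-min $z$ over $(\mathbf x,\mathbf y,\mu,z)$, where $b=(\mathbf y,\mu)\in B$, subject to, for every $i$,
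$$x^i\geqq0,\qquad \nabla F_i(x^i;b)\leqq0,\tag{1}$$
$$\sum_j\mu_j(\lambda^{ij})^Tz=F_i(x^i;b)-(x^i)^T\nabla F_i(x^i;b).\tag{2}$$

**(SD):** V-max $w$ over $(\mathbf u,\mathbf v,\alpha,w)$, where $a=(\mathbf u,\alpha)\in A$, subject to, for every $j$,
$$v^j\geqq0,\qquad \nabla G_j(v^j;a)\geqq0,\tag{3}$$
$$\sum_i\alpha_i(\lambda^{ij})^Tw=G_j(v^j;a)-(v^j)^T\nabla G_j(v^j;a).\tag{4}$$

Under the substitution $z=-w$, problem (SD) is exactly (SP) for $K^\dagger$ and the transposed array. Hence the dual of (SD) is (SP). The balanced array is its own transpose, so in that case the two problems have identical form.

For the balanced array, $z$ and $w$ can be eliminated. If $W_i$ is the right side of (2), then (2) reads $z_i+\mu^Tz=2W_i$, which is equivalent to
$$z_i=2W_i-\mu^TW\qquad(i=1,\dots,p).$$
When all $x^i=x$ and all $y^j=y$, this is the Wolfe objective $z_i=K_i(x,y)-x^T\nabla_1K_i(x,y)$. For $p=1$ we recover the pair of [3].

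## 3. An infinite game associated with the pair

For $z\in R^p$, let $\Gamma_z$ be the zero-sum game in which

(i) player I chooses $a=(\mathbf u,\alpha)\in A$,

(ii) player II chooses $b=(\mathbf y,\mu)\in B$,

(iii) player I receives $\Phi_z(a,b)=\sum_{i,j}\alpha_i\mu_j(\lambda^{ij})^T[K(u^i,y^j)-z]$.

Summing in either order gives
$$\Phi_z(a,b)=\sum_i\alpha_i\Big[F_i(u^i;b)-\sum_j\mu_j(\lambda^{ij})^Tz\Big]=\sum_j\mu_j\Big[G_j(y^j;a)-\sum_i\alpha_i(\lambda^{ij})^Tz\Big].\tag{5}$$
A pair $(\bar a,\bar b)$ is an *equilibrium with value* $\nu$ if $\Phi_z(a,\bar b)\le\nu\le\Phi_z(\bar a,b)$ for all $a\in A$, $b\in B$.

Given $b=(\mathbf y,\mu)$, $\hat b=(\hat{\mathbf y},\hat\mu)$ and $t\in[0,1]$, define their *mixture* $b_t$ by
$$\mu_{t,j}=(1-t)\mu_j+t\hat\mu_j,\qquad y_t^j=\frac{(1-t)\mu_jy^j+t\hat\mu_j\hat y^j}{\mu_{t,j}},$$
with $y_t^j=y^j$ if $\mu_{t,j}=0$. Convexity of the $G_j$ and (5) give
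$$\Phi_z(\cdot,b_t)\le(1-t)\Phi_z(\cdot,b)+t\Phi_z(\cdot,\hat b).\tag{6}$$
Mixtures for player I satisfy the reverse inequality. Thus Lemma 1 applies when the points $u^i$ are confined to a compact convex set and the points $y^j$ to a convex set.

THEOREM 1. (Feasible solutions as strategies): *If $(\mathbf x,\mathbf y,\mu,z)$ is feasible for* (SP)*, then $\Phi_z(a,(\mathbf y,\mu))\le0$ for all $a\in A$. If $(\mathbf u,\mathbf v,\alpha,w)$ is feasible for* (SD)*, then $\Phi_w((\mathbf u,\alpha),b)\ge0$ for all $b\in B$.*

PROOF. Let $b=(\mathbf y,\mu)$. For every $u\geqq0$, concavity, (1) and (2) give
$$F_i(u;b)\le F_i(x^i;b)+(u-x^i)^T\nabla F_i(x^i;b)\le\sum_j\mu_j(\lambda^{ij})^Tz.\tag{7}$$
Now use (5). The second statement follows by symmetry. ∎

THEOREM 2. (Necessary conditions): *Let $(\bar{\mathbf x},\bar{\mathbf y},\bar\mu,\bar z)$ be weakly efficient for* (SP)*, with $\bar\mu>0$, and put $\bar b=(\bar{\mathbf y},\bar\mu)$. Suppose that each $F_i(\cdot;\bar b)$ has a bounded contact set at $\bar x^i$. Then there is $\bar a\in A$ such that $(\bar a,\bar b)$ is an equilibrium of $\Gamma_{\bar z}$ with value $0$.*

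PROOF. Put
$$g_i=\nabla F_i(\bar x^i;\bar b)\leqq0,\qquad H_i(x;b)=F_i(x;b)-g_i^Tx,\qquad c_i(b)=\sum_j\mu_j(\lambda^{ij})^T\bar z.$$

*Step 1: a growth estimate.* The maximum of $H_i(\cdot;\bar b)$ over $R^m_+$ is $c_i(\bar b)$, and it is attained exactly on the contact set. Choose $\rho>0$ so that all the contact sets lie in $\{|x|<\rho\}$. By compactness and continuity, there are $\gamma>0$ and a compact neighbourhood $N$ of $\bar b$ in $B$ such that
$$H_i(x;b)\le H_i(\bar x^i;b)-\gamma\qquad(x\geqq0,\ |x|=\rho,\ b\in N).$$
For $|x|\ge\rho$, concavity on the segment from $\bar x^i$ to $x$ yields
$$H_i(x;b)\le H_i(\bar x^i;b)-\gamma\frac{|x|-|\bar x^i|}{\rho-|\bar x^i|}\le H_i(\bar x^i;b)-\gamma\frac{|x|-\rho}{\rho}.$$
Let $\delta=\gamma/(2\rho)$. There is then a constant $C>0$ with
$$H_i(x;b)\le C-2\delta|x|,\qquad F_i(0;b)\ge-C\qquad(x\geqq0,\ b\in N).\tag{8}$$

*Step 2: feasible solutions near $\bar b$.* Let $h_i=g_i-\delta(1,\dots,1)^T<0$. For $b\in N$ and $0\le\theta\le1$ define
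$$M_i(b,\theta)=\max_{x\geqq0}\,[F_i(x;b)-\theta h_i^Tx].$$
By (8), the expression in brackets is at most $C-\delta|x|$, and it is at least $-C$ at $x=0$. The maximum is therefore attained in the compact convex set $X=\{x\geqq0:|x|\le2C/\delta\}$. In particular $M_i$ is continuous. By Lemma 2, a maximiser satisfies (1) and makes the right side of (2) equal to $M_i(b,\theta)$.

The function $F_i(x;\bar b)-h_i^Tx$ is at least $c_i(\bar b)$ at $\bar x^i$, and all its partial derivatives there equal $\delta>0$. Hence $M_i(\bar b,1)>c_i(\bar b)$. After shrinking $N$ we have
$$M_i(b,1)>c_i(b)\qquad(b\in N,\ 1\le i\le r).\tag{9}$$

*Step 3: use of weak efficiency.* Let $A_0=X^r\times\Lambda_r$. We claim that
$$\max_{a\in A_0}\Phi_{\bar z}(a,b)\ge0\qquad\text{for all }b\in B.\tag{10}$$
Suppose this fails at $\hat b$, and let $b_t$ be the mixture of $\bar b$ and $\hat b$. Theorem 1 and (6) give $\max_{A_0}\Phi_{\bar z}(\cdot,b_t)<0$ for $0<t\le1$. Since $\bar\mu>0$, we have $b_t\to\bar b$ as $t\to0$. Fix $t>0$ with $b=b_t\in N$. By (5),
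$$\max_i\,[M_i(b,0)-c_i(b)]=\max_{A_0}\Phi_{\bar z}(\cdot,b)<0.$$
Together with (9), this gives an $\varepsilon>0$ such that
$$M_i(b,0)<c_i(b)-\varepsilon<M_i(b,1)\qquad\text{for all }i.$$
Choose $\theta_i$ with $M_i(b,\theta_i)=c_i(b)-\varepsilon$, and let $x^i$ be a corresponding maximiser. By Step 2, these points and $b$ form a feasible solution of (SP) with value $\bar z-\varepsilon e$. This contradicts weak efficiency and proves (10).

By (10) and Lemma 1, some $\bar a\in A_0$ satisfies $\Phi_{\bar z}(\bar a,b)\ge0$ for all $b\in B$. Theorem 1 gives $\Phi_{\bar z}(a,\bar b)\le0$ for all $a\in A$. ∎

## 4. Symmetric duality

Theorem 3 of [2] concerns an efficient solution $(\bar x,\bar y,\bar\mu)$ of (P) with $\bar\mu>0$ and $\nabla_{11}[\bar\mu^TK]$ negative definite, where each $K_k$ is concave in $x$ and strictly convex in $y$. It asserts that $(\bar x,\bar y,\bar\alpha)$ is efficient for (D) for some $\bar\alpha$. We first show that this can fail.

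**Example 1.** Let $m=n=1$ and $p=2$. With $\xi=x-1$ and $\eta=y-1$, put
$$K_1=2(\xi+\eta)-\xi^2+2\eta^2,\qquad K_2=-2(\xi+\eta)-\xi^2+2\eta^2.$$
The point $(1,1,e/2)$ is feasible for (P) with value $0$. Let $(x,y,\mu)$ be any feasible point, with value $z$, and put $\tau=\mu_1-\mu_2$. Since $1+\tau\ge0$, concavity and feasibility give
$$\mu^Tz\ge\mu^TK(1+\tau,y)=(\tau+\eta)^2+\eta^2.$$
If $z\leqq0$, this forces $\tau=0$ and then $z=0$. So $(1,1,e/2)$ is efficient. The Hessian is $-2$, and all the hypotheses of [2] hold.

In (D), the point $(1,1,\alpha)$ is feasible only if $\alpha_1\ge\alpha_2$, and its value is then $-2(\alpha_1-\alpha_2)e\leqq0$. But $u=5/4$, $v=3/4$, $\alpha=(3/4,1/4)$ is feasible with value $e/16$. Hence $(1,1,\alpha)$ is not even weakly efficient for any $\alpha$. Reading (D) as a minimisation does not help, since both objectives tend to $-\infty$ at the feasible points $(1,v,e/2)$ as $v\to\infty$.

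The faulty step is in the proof of [2, Theorem 1], where an equilibrium is compared with a point at which both players have changed strategy.

We now turn to (SP) and (SD).

THEOREM 3. (Weak duality): *Let $(\mathbf x,\mathbf y,\mu,z)$ and $(\mathbf u,\mathbf v,\alpha,w)$ be feasible for* (SP) *and* (SD)*. Then*
$$\lambda^Tz\ge\lambda^Tw,\qquad\text{where }\lambda=\sum_{i,j}\alpha_i\mu_j\lambda^{ij}\in\Lambda_p.$$
*In particular $z<w$ is impossible. For the balanced array, $\lambda=(\mu+\alpha)/2$.*

PROOF. With $a=(\mathbf u,\alpha)$ and $b=(\mathbf y,\mu)$, Theorem 1 gives $\lambda^T(z-w)=\Phi_w(a,b)-\Phi_z(a,b)\ge0$. ∎

THEOREM 4. (Symmetric duality): *Let $(\bar{\mathbf x},\bar{\mathbf y},\bar\mu,\bar z)$ be weakly efficient for* (SP)*, with $\bar\mu>0$, and put $\bar b=(\bar{\mathbf y},\bar\mu)$. Suppose that each $F_i(\cdot;\bar b)$ has a bounded contact set at $\bar x^i$.*

(i) *There are $\bar{\mathbf u}$ and $\bar\alpha$ such that $(\bar{\mathbf u},\bar{\mathbf y},\bar\alpha,\bar z)$ is weakly efficient for* (SD)*.*

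(ii) *If each $F_i(\cdot;\bar b)$ is strictly concave at $\bar x^i$, one may take $\bar{\mathbf u}=\bar{\mathbf x}$.*

(iii) *If $\sum_j\lambda^{ij}>0$ for every $i$, as is the case for the balanced array, this dual solution is properly efficient.*

PROOF. (i) Take $\bar a=(\bar{\mathbf u},\bar\alpha)$ from Theorem 2. In the inequality $\Phi_{\bar z}(\bar a,b)\ge0$, let $\mu$ be the $j$th unit vector. This gives
$$G_j(y;\bar a)\ge\sum_i\bar\alpha_i(\lambda^{ij})^T\bar z\qquad(y\geqq0).$$
Since $\Phi_{\bar z}(\bar a,\bar b)=0$ and $\bar\mu>0$, (5) shows that equality holds at $y=\bar y^j$ for every $j$. Thus $\bar y^j$ minimises $G_j(\cdot;\bar a)$ on $R^n_+$, so
$$\nabla G_j(\bar y^j;\bar a)\geqq0,\qquad(\bar y^j)^T\nabla G_j(\bar y^j;\bar a)=0.$$
Hence (3) and (4) hold with $\mathbf v=\bar{\mathbf y}$ and $w=\bar z$. Weak efficiency follows from Theorem 3.

(ii) By (5) and $\Phi_{\bar z}(\bar a,\bar b)=0$, both inequalities in (7) are equalities at $u=\bar u^i$ whenever $\bar\alpha_i>0$. For these $i$ the point $\bar u^i$ lies in the contact set, so $\bar u^i=\bar x^i$. If $\bar\alpha_i=0$, then $\bar u^i$ does not enter (3) or (4) and may be replaced by $\bar x^i$.

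(iii) Choose $\kappa>0$ with $\sum_j\bar\mu_j\lambda^{ij}\geqq\kappa e$ for all $i$. For any feasible dual value $w$, Theorem 3 supplies $\lambda\in\Lambda_p$ with $\lambda\geqq\kappa e$ and $\lambda^T(w-\bar z)\le0$. If $w_k>\bar z_k$, then
$$0<\kappa(w_k-\bar z_k)\le\sum_{l\ne k}\lambda_l(\bar z_l-w_l)\le\max_l(\bar z_l-w_l).$$
This is proper efficiency with $M=1/\kappa$. ∎

For the balanced array, the hypothesis of (ii) holds if $K$ is twice differentiable and $\sum_j\bar\mu_j\nabla_{11}K_j(\bar x^i,\bar y^j)$ is negative definite for each $i$. This is the counterpart of the Hessian condition in [2]. It also holds if just one of the functions $K_j(\cdot,\bar y^j)$ is strictly concave. Indeed, a second contact point would make $F_i$ affine on a segment starting at $\bar x^i$, and every $K_j(\cdot,\bar y^j)$ would then be affine on that segment.

COROLLARY 1. (Converse duality): *For the balanced array, let $(\bar{\mathbf u},\bar{\mathbf v},\bar\alpha,\bar w)$ be weakly efficient for* (SD)*, with $\bar\alpha>0$. If each $G_j(\cdot;(\bar{\mathbf u},\bar\alpha))$ is strictly convex at $\bar v^j$, then $(\bar{\mathbf u},\bar{\mathbf v},\bar\mu,\bar w)$ is properly efficient for* (SP) *for some $\bar\mu$.*

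PROOF. Apply Theorem 4 to $K^\dagger$. ∎

Under a growth condition we can describe all feasible values and dispense with positive multipliers. Let $\Pi$ and $\Delta$ be the sets of feasible values of (SP) and (SD).

THEOREM 5. (Common frontier): *Suppose that on the non-negative orthants, for every $k$, $K_k(x,y)/|x|\to-\infty$ as $|x|\to\infty$ for fixed $y$, and $K_k(x,y)/|y|\to+\infty$ as $|y|\to\infty$ for fixed $x$. Then every game $\Gamma_z$ has an equilibrium. If $\nu(z)$ is its value, then*
$$\Pi=\{z:\nu(z)\le0\},\qquad\Delta=\{z:\nu(z)\ge0\}.$$
*The set of weakly efficient values of each problem is $\{z:\nu(z)=0\}$, and it meets every line parallel to $e$ exactly once.*

PROOF. For fixed $a$, each $G_j(\cdot;a)$ is bounded below and tends to $+\infty$ at infinity. The same is true of $-F_i(\cdot;b)$ for fixed $b$.

For $l=1,2,\dots$, restrict $\Gamma_z$ by $|u^i|,|y^j|\le l$. By Lemma 1 and compactness, the restricted game has an equilibrium $(a_l,b_l)$ with some value $\nu_l$. Fix strategies $a_0,b_0$ whose points $u^i,y^j$ are all zero. Then
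$$-\infty<\inf_B\Phi_z(a_0,\cdot)\le\Phi_z(a_0,b_l)\le\nu_l\le\Phi_z(a_l,b_0)\le\sup_A\Phi_z(\cdot,b_0)<\infty.$$
Pass to a subsequence on which $\nu_l\to\nu$ and the multipliers of $b_l$ converge to some $\bar\mu$. If $\bar\mu_j>0$, the upper bound on $\Phi_z(a_0,b_l)$ and (5) show that the $j$th points of $b_l$ are bounded, and we may assume that they converge to some $\bar y^j$. If $\bar\mu_j=0$, put $\bar y^j=0$. Let $\bar b=(\bar{\mathbf y},\bar\mu)$.

Any fixed $a\in A$ belongs to the restricted game for large $l$. In the last expression of (5) for $\Phi_z(a,b_l)$, the terms with $\bar\mu_j=0$ have non-negative lower limit. Therefore
$$\Phi_z(a,\bar b)\le\liminf_l\Phi_z(a,b_l)\le\nu.$$
The same argument along a further subsequence gives $\bar a$ with $\Phi_z(\bar a,\cdot)\ge\nu$. So $(\bar a,\bar b)$ is an equilibrium.

If $z\in\Pi$, then $\nu(z)\le0$ by Theorem 1. Conversely, let $\nu(z)\le0$ and put $c_i=\sum_j\bar\mu_j(\lambda^{ij})^Tz$. The function
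$$t\mapsto\max_{x\geqq0}\,[F_i(x;\bar b)+t|x|]$$
is finite and convex on $R$, hence continuous. By (5) it is at most $c_i$ at $t=0$, and it tends to $+\infty$ as $t\to\infty$. So it equals $c_i$ at some $t\ge0$. By Lemma 2, a corresponding maximiser satisfies (1) and (2). Thus $z\in\Pi$. The formula for $\Delta$ follows by symmetry.

Finally, $\nu(z+te)=\nu(z)-t$. Hence each line parallel to $e$ contains exactly one zero of $\nu$, and a feasible value with $\nu\ne0$ can be strictly improved along that line. A value with $\nu=0$ lies in $\Pi\cap\Delta$, so it is weakly efficient for both problems by Theorem 3. ∎

**Example 2.** Take the kernel of Example 1 and the balanced array. For $-\frac12<\sigma<\frac12$ let
$$\mu=\Big(\tfrac12-\sigma,\ \tfrac12+\sigma\Big),\qquad\alpha=\Big(\tfrac{1+\sigma}2,\ \tfrac{1-\sigma}2\Big),$$
$$\mathbf x=\mathbf u=\Big(\tfrac32-\sigma,\ \tfrac12-\sigma\Big),\qquad\mathbf y=\mathbf v=\Big(\tfrac{3-\sigma}4,\ \tfrac{5-\sigma}4\Big).$$
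All gradients in (1) and (3) vanish, and (2) and (4) give
$$z=w=\frac{1-3\sigma^2}{8}(1,1)+\frac{3\sigma}{2}(-1,1).$$
By Theorem 3, these solutions are efficient for both problems. Their values form a parabolic arc along which both multipliers vary, and $\mu\ne\alpha$ unless $\sigma=0$.

## 5. Pairs with a single copy of the variables

We now show why copies were introduced. It suffices to take $m=n=1$. Let $\mathcal Q$ be the class of kernels whose components are polynomials of degree two, strictly concave in $x$ and strictly convex in $y$.

DEFINITION 3. A *single-copy scheme* assigns a set $S(f)\subseteq R^p$ to each map $f:R\to R^p$ with strictly concave quadratic components, in such a way that $S(f+c)=S(f)+c$ for $c\in R^p$. Its sets of primal and dual values for $K\in\mathcal Q$ are
$$\Pi(K)=\bigcup_{y\ge0}S(K(\cdot,y)),\qquad\Delta(K)=-\Pi(K^\dagger).$$
The scheme is *standard* if $U=S(-x^2e)$ satisfies $0\in U\subseteq R^p_+$.

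The pair (P), (D) is the standard scheme
$$S(f)=\{f(x)-x(\mu^Tf'(x))e:\ x\ge0,\ \mu\in\Lambda_p,\ \mu^Tf'(x)\le0\}.$$
The Mond–Weir form, with objective $f(x)$ and the additional constraint $x\mu^Tf'(x)\ge0$, is also standard. Both remain standard if $\mu$ is fixed.

THEOREM 6. (Limits of single-copy schemes): *Let $p\ge2$. Suppose that a single-copy scheme satisfies weak duality, that is, $z<w$ never holds with $K\in\mathcal Q$, $z\in\Pi(K)$ and $w\in\Delta(K)$.*

(i) *If the scheme is standard, then for some $K\in\mathcal Q$ an efficient primal value does not belong to $\Delta(K)$.*

(ii) *If $\Pi(K)\cup\Delta(K)=R^p$ for all $K\in\mathcal Q$, then the scheme has a fixed multiplier: there is one $\lambda\in\Lambda_p$ such that, for every $K\in\mathcal Q$,*
$$\{z:\lambda^Tz>\omega(K)\}\subseteq\Pi(K)\subseteq\{z:\lambda^Tz\ge\omega(K)\},\qquad\omega(K)=\inf_{y\ge0}\sup_{x\ge0}\lambda^TK(x,y).$$

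PROOF. (i) Let $g(y)=(y-1)^2e+2(y-1)(e_1-e_2)$ and $K=g(y)-x^2e$. Then
$$\Pi(K)=g(R_+)+U,\qquad\Delta(K)=-S(-g)-R_+e.$$
The component $g_1$ is strictly increasing on $R_+$, and $g_2$ is strictly decreasing on $[0,2]$. Hence $g(1/2)$ and $g(3/2)$ are efficient primal values. If both belong to $\Delta(K)$, there are $z^1,z^2\in S(-g)$ with $z^1\leqq-g(1/2)$ and $z^2\leqq-g(3/2)$. Thus $z^1+z^2\leqq-e/2$.

Now take $\hat K=g(y)-g(x)\in\mathcal Q$. We have $\hat K(\cdot,1)=-g$ and $\hat K^\dagger=\hat K$. So $z^1\in\Pi(\hat K)$ and $-z^2\in\Delta(\hat K)$, while $z^1<-z^2$. This contradicts weak duality.

(ii) For $E\subseteq R^p$ put $\pi(z;E)=\sup\{t:z-te\in E\}$, allowing infinite values. The sets
$$T_1=\{t:z-te\in\Pi(K)\},\qquad T_2=\{t:z-te\in\Delta(K)\}$$
cover $R$, and no element of $T_1$ exceeds an element of $T_2$. Hence $T_1$ contains every $t<\sup T_1$, and $\sup T_1=\inf T_2$. The last equality says that
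$$\pi(z;\Pi(K))=-\pi(-z;\Pi(K^\dagger)).\tag{11}$$

Put $\psi(z)=\pi(z;U)$, so that $\psi(z+te)=\psi(z)+t$. The kernel $K^0=(y^2-x^2)e$ equals $(K^0)^\dagger$ and satisfies $\pi(z;\Pi(K^0))=\psi(z)$. By (11), $\psi$ is odd and $\psi(0)=0$.

If $z<z'$ and $t<\psi(z)$, then $z-te\in\Pi(K^0)$. Therefore $z'-te$ is not in $\Delta(K^0)$ and must lie in $\Pi(K^0)$. Thus $\psi(z)\le\psi(z')$. It follows that $\psi$ is finite, monotone and Lipschitz.

Applying (11) to $K=f(x)+y^2e$ gives
$$\pi(z;S(f))=-\sup_{x\ge0}\psi(f(x)-z)=\inf_{x\ge0}\psi(z-f(x)).$$
For general $K\in\mathcal Q$, (11) now becomes
$$\pi(z;\Pi(K))=\sup_{y\ge0}\inf_{x\ge0}\psi(z-K(x,y))=\inf_{x\ge0}\sup_{y\ge0}\psi(z-K(x,y)).\tag{12}$$

We claim that $\psi(z+d)+\psi(z-d)\le2\psi(z)$ for all $z,d$. Adding a multiple of $e$ to $d$ leaves the sum unchanged, so we may assume $\psi(z+d)=\psi(z-d)=\beta$. For $\varepsilon>0$ take $K=(x-y)d+\varepsilon(y^2-x^2)e$. Then
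$$\psi(z-K(x,y))=\psi(z-(x-y)d)+\varepsilon(x^2-y^2).$$
The choice $x=y$ shows that the sup-inf in (12) is at most $\psi(z)$. Choosing $y=x-1$ for $x\ge1$, and $y=x+1$ for $x<1$, shows that the inf-sup is at least $\beta-3\varepsilon$. Letting $\varepsilon\to0$ proves the claim.

Since $\psi$ is odd, the reverse inequality also holds. Being continuous and zero at the origin, $\psi$ is therefore linear, say $\psi(z)=\lambda^Tz$. Monotonicity and $\psi(e)=1$ give $\lambda\in\Lambda_p$. By (12), $\sup T_1=\lambda^Tz-\omega(K)$, and the two inclusions follow. ∎

REMARK 1. By Theorems 3 and 5, the balanced pair satisfies weak duality and $\Pi\cup\Delta=R^p$ for every $K\in\mathcal Q$. Yet its frontier in Example 2 is curved. So Theorem 6(ii) already fails when two copies are allowed.

REMARK 2. The contact set hypothesis of Theorem 4 cannot simply be omitted, even for $p=r=s=1$. For $K=x(y-1)^2+y$, every feasible primal value is $1$. The dual objective is $u(1-v^2)$, subject to $2u(1-v)\le1$ and $u,v\ge0$, and it is always less than $1$.

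REMARK 3. The solutions in Theorems 4 and 5 correspond to equilibria of $\Gamma_z$. We do not claim that their values are equilibrium payoffs of the vector-valued game of [2].
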